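# On the Classification of Update-Efficient Matrix Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression on a dynamic graph can be updated exactly and quickly when the graph is represented by an *update-efficient* matrix embedding, one that changes by bounded rank under every graph update. The adjacency matrix is such an embedding and the Laplacian is not. We ask which others exist, and answer this for two classes: *local* embeddings, with no assumption of continuity, and *analytic* embeddings, with no bound on their range. In both classes, an embedding whose node updates have rank at most $K$ is the sum of a rational expression of order at most $K$ in entrywise functions of the adjacency matrix and a matrix of rank at most $K/2+1$. Both bounds are sharp, and every such sum has updates of bounded rank. It follows that the Laplacian has no update-efficient substitute, and that update-efficient node features span at most $K+1$ dimensions. We also classify the motif matrices whose edge updates have bounded rank.

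## 1 Introduction

In linear graph regression, a graph $G$ on $n$ nodes is represented by an $n\times m$ matrix $M(G)$, and one minimizes $\|M(G)x-b\|_2$. Chehreghani [1] studied this problem when nodes and edges are inserted and deleted. An embedding is called *update-efficient* there if each such operation changes it, apart from one added or removed row and column, by an efficiently computable matrix of rank at most a constant $K$. The exact solution can then be updated in $O(nm)$ time.

The reach of this theorem depends on how many such embeddings there are. For graphs of unbounded degree, [1] establishes one, the adjacency matrix $W$, and observes that the Laplacian fails. One might hope to repair the Laplacian by normalizing it, or to obtain richer embeddings from motif counts or graph neural networks.

We determine what is possible. The simplest case of our main result (Theorem 1) concerns undirected unweighted graphs:

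> Let $M(G)_{ij}$ be an arbitrary function of a bounded-radius neighborhood of $i$ and $j$. If node deletions change $M$ by rank at most $K$, then $M$ is a fixed polynomial in $W$ of degree at most $K+1$, plus a matrix of rank at most $K/2+1$.

The full theorem allows directions and weights, and also covers analytic embeddings of unbounded range. Polynomials are then replaced by rational expressions, whose least order equals their update rank. Theorem 2 treats $n\times m$ embeddings whose columns are features. Theorem 3 treats motif matrices when only edges are updated.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 introduces rational embeddings. Sections 5 and 6 contain the classifications for node and edge updates. Section 7 applies them to familiar embeddings, and Section 8 concludes.

## 2 Related work

Earlier work on exact updates gives sufficient conditions. Bernstein and Van Loan [2] showed that a rank-one change of $A$ changes a rational function of $A$ by rank at most its degree. Beckermann et al. [3] extended this to a method for general low-rank changes. Van den Brand [4] reduced the maintenance of any formula in matrix sums, products and inverses to dynamic matrix inversion. Banihashem et al. [5] use bounded-rank edge updates to maintain linear graph propagation exactly. Our Lemma 1 is a routine result of this kind. Our contribution is the converse.

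The closest converse results start from an object that already has algebraic form. Kronecker's theorem, extended to noncommuting variables by Schützenberger and Fliess (see [6]), says that a power series is rational exactly when its Hankel matrix has finite rank. Duchamp and Reutenauer [7] characterize rational series by commutators of finite rank. Atzmon and Pinkus [8] classify the entrywise functions that keep rank bounded. A graph embedding need not be a series in $W$ at all, and much of our work is to show that it is one up to bounded rank. We then use the standard Hankel realization from [6]. We know of no earlier classification of update-efficient embeddings.

We borrow two further tools. One is the homomorphism basis [9], described for equivariant graph polynomials by Puny et al. [10]. As in Curticapean, Dell and Marx [11], its advantage is that troublesome terms cannot cancel. The other is to take $q$ copies of a structure and then set $q=0$, as in the replica method of statistical physics. Here this is only polynomial interpolation.

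## 3 Preliminaries

**Graphs.** A graph on a finite set $V$ is a real matrix $W=(w_{uv})$ with zero diagonal. The *label* of $(u,v)$ is $\xi_{uv}=(w_{uv},w_{vu})$. We fix a set of allowed labels that contains $(0,0)$ and is closed under swapping coordinates, and we consider all graphs with these labels. This covers directed, undirected, weighted and unweighted graphs. Two nodes are adjacent if their label is nonzero. Walks and the distance $d$ ignore directions.

If $\varphi$ is a matrix-valued function of labels with $\varphi(0,0)=0$, then $\varphi[G]$ is the block matrix with blocks $\varphi(\xi_{uv})$.

**Copies.** We write $qG$ for $q$ disjoint copies of $G$, and $G^{q,S}$ for $q$ copies glued along a node set $S$. A matrix indexed by the unglued nodes and invariant under permuting the copies has the form $I_q\otimes X+J_q\otimes Y$, where $J_q$ is the all-ones matrix. Here $X$ is a diagonal block minus an off-diagonal block. Diagonalizing $J_q$ gives
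$$\operatorname{rank}(I_q\otimes X+J_q\otimes Y)\ge (q-1)\operatorname{rank}X. \tag{1}$$

Suppose the entries of a matrix are polynomials in $q$, or power series whose coefficients are polynomials in $q$. If its rank is at most $K$ for all positive integers $q$, then its minors of size $K+1$ vanish identically. So its rank is also at most $K$ at $q=0$.

**Regular functions.** Fix an interval $T\ni0$ of positive length. Let $\mathbb F$ be the field of quotients of real-analytic functions on a box $T^N$. Taylor expansion at $0$ embeds $\mathbb F$ in the fraction field of the formal power series. An element of $\mathbb F$ is *regular* if its expansion is a power series.

Regularity is preserved by differentiation. It is also preserved by setting some variables to zero and identifying others. To see this, let $f=g/h$, choose linear coordinates $(x,y)$ in which the subspace is $y=0$, and expand in $y$. If $y^\mu$ has least degree among the monomials with $h_\mu\neq0$, then $f(x,0)=g_\mu(x)/h_\mu(x)$.

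**Patterns.** A *pattern* $F$ is a finite loopless directed multigraph with roots $s,t$, possibly equal, and no isolated non-root node. Put
$$\hom_F(G)_{ij}=\sum_{\substack{\pi:V(F)\to V\\ \pi(s)=i,\ \pi(t)=j}}\ \prod_{(x,y)\in E(F)}w_{\pi(x)\pi(y)} .$$
Patterns with one root or no root give vectors or scalars in the same way. For undirected graphs we use undirected patterns. For unweighted graphs we use simple patterns and reduce monomials by $w^2=w$.

Let $w^F$ be the product of the variables of the edges of $F$, regarded as a graph on $V(F)$. We use the following observation several times.

$(\star)$ *If $|V(F')|\le|V(F)|$ and a root-preserving map $V(F')\to V(F)$ produces the monomial $w^F$, then it is an isomorphism.*

Indeed, the map covers all edges and roots of $F$, so it is onto and hence bijective. Equality of the monomials then matches the edges. Applied to a pattern with the most nodes in a linear relation, $(\star)$ shows that the $\hom_F$ are linearly independent.

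A pattern is *separated* if its roots lie in different components. In that case $\hom_F$ has rank at most one.

## 4 Rational matrix embeddings

An *embedding* assigns to every graph a $V\times V$ matrix $M(G)$, compatibly with renaming the nodes.

**Definition 1.** Let $\Delta_vM(G)$ be the restriction of $M(G)$ to $V\setminus\{v\}$, minus $M(G-v)$. The *update rank* of $M$ is
$$\kappa(M)=\sup_{G,v}\ \operatorname{rank}\Delta_vM(G).$$

An embedding that is update-efficient with constant $K$ in the sense of [1] has $\kappa(M)\le K$. Conversely, finite $\kappa(M)$ implies all the rank conditions of [1]. An edge update is a node deletion followed by a node insertion, and exchanging two nodes affects only two rows and two columns.

**Definition 2.** An embedding $M$ is

1. *local* if, for some $\rho$, the entry $M(G)_{ij}$ depends only on the isomorphism type of the weighted subgraph induced by the nodes within distance $\rho$ of $i$ or $j$, with $i$ and $j$ marked;
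2. *analytic* if the label set is $T^2$, the entries are regular functions of the weights, and adding an isolated node leaves the existing entries unchanged;
3. a *motif embedding* if the graphs are unweighted or have weights in $T$, and $M$ is a finite linear combination of matrices $\hom_F$.

For analytic embeddings, identities and ranks are taken over $\mathbb F$, that is, for generic weights. An analytic embedding of undirected graphs is included by applying it to $(W+W^\top)/2$.

Every analytic embedding has a unique formal expansion
$$M=\sum_F c(F)\hom_F. \tag{2}$$
Indeed, the coefficient of a monomial in $M(G)_{ij}$ depends only on the pattern that it forms with $i$ and $j$. This expands $M$ in sums over injective maps. Möbius inversion converts each such sum into finitely many $\hom_F$ with the same number of edges.

**Definition 3.** An embedding is *rational of order $r$* if
$$P(G)=\gamma I+\delta[G]+\alpha[G]\,(I-\varphi[G])^{-1}\beta[G]. \tag{3}$$
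Here $\gamma$ is a constant, and $\delta,\alpha,\varphi,\beta$ are functions of one label that vanish at $(0,0)$. Their values have sizes $1\times1$, $1\times r$, $r\times r$ and $r\times1$. In the analytic case they must be regular. In the local case they are arbitrary, except that all sufficiently long products of values of $\varphi$ must vanish.

**Lemma 1.** *A rational embedding of order $r$ has update rank at most $r$.*

*Proof.* Put $v$ last and write
$$I-\varphi[G]=\begin{pmatrix}\Gamma&-y\\-x&I_r\end{pmatrix},\qquad \Gamma=I-\varphi[G-v].$$
Write $\alpha[G]$ without row $v$ as $(\alpha'\ \ a)$, and $\beta[G]$ without column $v$ as $\binom{\beta'}{b}$, where $\alpha'=\alpha[G-v]$ and $\beta'=\beta[G-v]$. Block inversion gives
$$\Delta_vP=(a+\alpha'\Gamma^{-1}y)\,(I_r-x\Gamma^{-1}y)^{-1}\,(b+x\Gamma^{-1}\beta').\qquad\square$$

**Remark 1.** Suppose the four functions can be evaluated at unit cost and (3) stays defined along the updates. If we store $(I-\varphi[G])^{-1}$, the same block formulas update it and produce the update vectors in $O(n^2)$ operations. So rational embeddings also satisfy the computational condition of [1].

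## 5 Classification under node updates

We split an embedding into a part that sums over walks and a remainder, and then bound each part.

A non-root node of a pattern is *avoidable* if the roots are connected after its removal. An edge is *avoidable* if neither end is a root and the roots are connected after both ends are removed.

**Lemma 2.** *Let $M=\sum c(F)\hom_F$ be an analytic or motif embedding. If some $F$ with $c(F)\ne0$ has an avoidable node (edge), then on $n$-node graphs some node (edge) deletion changes $M$ by rank $\Omega(n)$.*

*Proof.* Among such patterns choose $F$ with the most nodes. If the sum is infinite, first fix the number of edges. Let $S$ consist of the avoidable node or of the two ends of the avoidable edge. Let $G$ be the graph on $V(F)$ with variable weights, and delete that node or edge from $G^{q,S}$. Outside $S$, the change in $M$ has the form $I_q\otimes X+J_q\otimes Y$. We show that $w^F$ occurs in $X_{st}$.

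Consider a pattern $F'$ with $c(F')\neq0$ and a root-preserving map $\pi:V(F')\to V(F)$ that produces $w^F$. Its lifts to $G^{q,S}$ correspond to the choices of a copy for each of the $k$ components of $F'-\pi^{-1}(S)$. The deletion destroys all these lifts.

If the roots lie in different components, the diagonal and off-diagonal blocks receive equally many lifts, so the contribution to $X_{st}$ is zero. Otherwise the contribution is $c(F')q^{k-1}$. In that case $F'$ has an avoidable node (edge) inside $\pi^{-1}(S)$. Hence $|V(F')|\le|V(F)|$, and $\pi$ is an isomorphism by $(\star)$.

The coefficient of $w^F$ is therefore a positive multiple of $c(F)$. By (1), the change has rank at least $q-1$ on a graph with at most $q|V(F)|$ nodes. Isolated nodes can be added to reach any larger $n$. $\square$

A *letter* is a function of one label. In the local case it is the indicator of a nonzero label, and in the analytic case it is a nonconstant monomial in the two coordinates. A *walk sum* is an embedding
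$$P(G)=\sum_{\omega=\lambda_1\cdots\lambda_k}c(\omega)\,\lambda_1[G]\cdots\lambda_k[G],$$
where $\omega$ ranges over words, of bounded length in the local case. Thus $P_{ij}$ is a sum over the walks from $i$ to $j$. A walk with labels $\xi_1,\dots,\xi_k$ contributes
$$f_k(\xi_1,\dots,\xi_k)=\sum_{|\omega|=k}c(\omega)\lambda_1(\xi_1)\cdots\lambda_k(\xi_k).$$

In Lemmas 3–6, $M$ is local or analytic and $\kappa(M)=K<\infty$.

**Lemma 3.** *There is a decomposition $M=P+E$ with $\kappa(P)\le K$ such that*
$$M(qG)=I_q\otimes P(G)+J_q\otimes Y_q(G), \tag{4}$$
*where $Y_q$ is coefficientwise polynomial in $q$ and $Y_1=E$.*

*Proof.* In the local case, let $\tau(i)$ be the type of the rooted ball of radius $\rho$ at $i$. Let $e(\tau,\tau')$ be the entry of $M$ between nodes of types $\tau$ and $\tau'$ in different components. Put $E(G)_{ij}=e(\tau(i),\tau(j))$ and $P=M-E$. Then (4) holds with $Y_q=E$.

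In the analytic case, let $E$ collect the separated patterns in (2). By Lemma 2, in every other pattern that occurs, each non-root node lies on every path between the roots. A shortest such path is induced and contains all nodes. So the pattern is a path from $s$ to $t$, possibly with multiple edges. These patterns correspond to words, and their sum $P$ is a walk sum. A separated pattern contributes equally to all blocks of $M(qG)$, with a factor $q$ for each rootless component. This gives (4).

In both cases, delete the $q$ copies of $v$ from $qG$ one at a time. The total change has rank at most $qK$, so (1) and (4) give $(q-1)\operatorname{rank}\Delta_vP\le qK$. Now take $q=K+2$. $\square$

**Lemma 4.** *$P$ is a walk sum.*

*Proof.* Only the local case remains. For nodes $i,j$, put $\sigma(u)=d(i,u)+d(u,j)$, and let $G_R$ be the subgraph induced by $\{u:\sigma(u)\le R\}$. These are the nodes on walks of length at most $R$ from $i$ to $j$. Say that an embedding $Q$ has *range $R$* if $Q(G)_{ij}=0$ when $d(i,j)>R$, and $Q(G)_{ij}=Q(G_R)_{ij}$ otherwise.

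The embedding $P$ has range $4\rho+1$. If $d(i,j)>2\rho+1$, the two balls are disjoint and nonadjacent, so $P_{ij}=0$. Otherwise both balls lie in $G_{4\rho+1}$.

Say that $Q$ is *balanced* if the diagonal and off-diagonal blocks of $\Delta_uQ(G^{K+2,\{u\}})$ agree for all $G$ and $u$. By (1), $P$ is balanced. Every walk sum is balanced too, because the part of a walk after its last visit to $u$ can be moved to another copy.

We prove by induction on $R$ that a balanced embedding $Q$ of range $R$ is a walk sum. If $R=0$, it is a multiple of $I$. Let $R\ge1$. For each word $\omega$ of length $R$, let $c(\omega)$ be the entry of $Q$ between the ends of the path labeled $\omega$. Subtracting the corresponding walk sum, we may assume that all these entries vanish. We show that $Q$ now has range $R-1$.

Let $u\ne i,j$ satisfy $\sigma(u)=R$, and put $Z=G^{K+2,\{u\}}$. Write $i_a$ for the $a$th copy of $i$. For the pair $(i_1,j_1)$, the nodes outside the first copy have $\sigma\ge R+2$, so they do not affect the entry. Also $i_1$ and $j_2$ are disconnected in $Z-u$. Balance therefore gives
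$$Q(G)_{ij}-Q(G-u)_{ij}=Q(Z)_{i_1j_2}. \tag{5}$$

*Entries with $d(i,j)=R$ vanish.* We use induction on the number of nodes of $G_R$, all of which lie on shortest paths from $i$ to $j$. If $G_R$ is a path, the entry is zero by our assumption. Otherwise it has distinct nodes $u,u'$ at the same distance from $i$. Apply (5) to $u$.

In $G-u$, either the distance exceeds $R$ or the relevant subgraph is smaller. In $Z$ we have $d(i_1,j_2)=R$. The nodes on shortest paths between them correspond bijectively to the nodes of $G$ on shortest paths from $i$ to $j$ through $u$, and these exclude $u'$. So $Q(G-u)_{ij}$ and $Q(Z)_{i_1j_2}$ both vanish, and hence so does $Q(G)_{ij}$.

*Entries with $d(i,j)<R$ depend only on $G_{R-1}$.* The right side of (5) is now always zero. Thus deleting any node with $\sigma\ge R$ leaves the entry unchanged. Such a deletion decreases no value of $\sigma$ and changes no value below $R$. We can therefore delete all these nodes in turn. $\square$

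**Lemma 5.** *$P$ is rational of order at most $\kappa(P)$.*

*Proof.* We bound a Hankel rank, construct (3), and then check regularity.

*Step 1: the Hankel rank.* For a sequence of labels $\xi=(\xi_1,\dots,\xi_k)$, the *layered graph* $L_q(\xi)$ has layers $0,\dots,k$ of $q$ nodes each. Every node of layer $l-1$ is joined to every node of layer $l$ with label $\xi_l$.

Take finitely many nonempty sequences $\xi^a$ and $\eta^b$. In the analytic case their entries are independent variables. Join their layered graphs by replacing the last layer of each $L_q(\xi^a)$ and the first layer of each $L_q(\eta^b)$ with one common node $v$.

Consider the entry of $\Delta_vP$ between a node in the first layer of $L_q(\xi^a)$ and a node in the last layer of $L_q(\eta^b)$. It is a sum over the walks of the graph with $q=1$, with a factor $q$ for each interior visit to a node other than $v$. The direct walk is the unique walk with the fewest such visits. If the two sequences have lengths $k$ and $l$, the entry is therefore
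$$q^{k-1}q^{l-1}\big(f_{k+l}(\xi^a,\eta^b)+\text{terms divisible by }q\big).$$
Divide out the row and column factors and set $q=0$. The matrix of the values $f_{k+l}(\xi^a,\eta^b)$ has rank at most $\kappa(P)$.

Hence the Hankel matrix $(c(\omega\omega'))$, indexed by nonempty words, has rank $r\le\kappa(P)$. In the local case this is the same statement. In the analytic case, extract from each vanishing minor the coefficient of one monomial in each group of variables.

*Step 2: realization* (as in [6]). Let $\mathcal C$ be the $r$-dimensional column space of the Hankel matrix. Its elements are functions $g$ of a nonempty word. For a letter $\lambda$, define
$$\alpha_\lambda g=g(\lambda),\qquad(\varphi_\lambda g)(\omega)=g(\omega\lambda),\qquad\beta_\lambda=\text{column }\lambda .$$
The map $\varphi_\lambda$ sends column $\omega'$ to column $\lambda\omega'$. So it preserves $\mathcal C$, and for $k\ge2$,
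$$c(\lambda_1\cdots\lambda_k)=\alpha_{\lambda_1}\varphi_{\lambda_2}\cdots\varphi_{\lambda_{k-1}}\beta_{\lambda_k}.$$
Put $\varphi(\xi)=\sum_\lambda\lambda(\xi)\varphi_\lambda$, define $\alpha$ and $\beta$ likewise, and let $\delta=f_1$ and $\gamma=f_0$. Then (3) holds. In the local case long products of the $\varphi_\lambda$ vanish, because $c$ vanishes on long words, and the proof is complete.

*Step 3: regularity in the analytic case.* So far the four functions are formal series. Choose a basis of $\mathcal C$ consisting of columns, and read coordinates from $r$ independent rows. Each entry of the four functions is then a finite linear combination of series $\sum_\lambda c(\omega\lambda\omega')\lambda(\xi)$, with $\omega,\omega'$ fixed and possibly empty. Up to a constant, such a series is a partial derivative of some $f_k$ with all other arguments set to zero. It suffices to show that $f_k\in\mathbb F$ for $k\geq1$.

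Let $L=L_1(\xi)$. The entry of $P$ between the end layers of $L_q(\xi)$ is
$$R(q)=\big(\delta[L]+q\,\alpha[L](I-q\varphi[L])^{-1}\beta[L]\big)_{0k}.$$
This is a rational function $g/h$ of $q$ over the fraction field of the power series, where $h=\det(I-q\varphi[L])$ vanishes at no integer. Let $N$ bound the degrees of $g$ and $h$. By (4) with two copies, the entries of $P$ are differences of entries of $M(2G)$, so they are regular. Hence $R(q)\in\mathbb F$ for every positive integer $q$.

Consider the equations $\tilde g(q)=R(q)\tilde h(q)$ for $q=1,\dots,2N+1$, in unknown polynomials of degree at most $N$. This is a linear system over $\mathbb F$ with a nonzero solution over a larger field, so it has one over $\mathbb F$. For that solution $\tilde gh-g\tilde h$ has $2N+1$ roots, and so it vanishes. Thus $R\in\mathbb F(q)$. The coefficient of $q^{k-1}$ in the Taylor series of $R$ is $f_k$, which therefore lies in $\mathbb F$. $\square$

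**Lemma 6.** *$\operatorname{rank}E(G)\le K/2+1$ for every $G$.*

*Proof.* We use the fact that $\begin{pmatrix}0&X'\\X&*\end{pmatrix}$ has rank at least $\operatorname{rank}X+\operatorname{rank}X'$.

*Local case.* It suffices to bound the rank of the matrix $e$ from Lemma 3. Write $e(H,x)$ for the row of $e$ that belongs to the ball at $x$ in $H$. A *difference of level $l$* is a vector $e(H,x)-e(H-u,x)$ with $d(x,u)=l\ge1$. Let $U_l$ be the span of the differences of level at least $l$, so that $U_{\rho+1}=0$. Every row is congruent modulo $U_1$ to the row of a single node. Hence $\operatorname{rank}e\le\dim U_1+1$.

For any finite $k\le\dim U_1$, choose $k$ differences such that those of level $l$ are independent modulo $U_{l+1}$. Let $(H_a,x_a,u_a)$ be their witnesses and $l_a$ their levels. Choose $k'\le\dim U_1'$ differences of columns in the same way, where $U_1'$ is the analogous space for columns. Form $G$ by identifying the deleted nodes of all $k+k'$ witnesses into one node $v$.

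The nodes outside $H_a$ are at distance greater than $l_a$ from $x_a$. Deleting them one at a time shows that $e(G,x_a)-e(G-v,x_a)$ is congruent modulo $U_{l_a+1}$ to the $a$th chosen difference. These $k$ vectors are independent, as one sees from the lowest level in a linear relation. The same holds for the $k'$ column vectors.

Finitely many ball types witness both independences. Add balls of these types to $G$ as separate components. Deleting $v$ does not change the entries between their centers. So $\Delta_vM$ contains a block matrix as above with ranks $k$ and $k'$. Therefore
$$K\ge\dim U_1+\dim U_1'\ge2(\operatorname{rank}e-1).$$

*Analytic case.* Grouping the separated patterns by their root components $A$ and $B$ gives
$$E(G)=\sum_{A,B}e_{AB}(G)\hom_A(G)\hom_B(G)^\top. \tag{6}$$
The scalar series $e_{AB}$ collects the rootless components. It suffices to bound the rank of every finite submatrix $e$ of $(e_{AB}(G))$. The same bound then holds for the truncations of (6), and their minors converge coefficientwise to those of $E(G)$.

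A *probe* is a graph $H$ with variable weights and two distinct marked nodes $x,v$. Put $h_A=\hom_A(H-v)_x$. Let $g_A$ be the total weight of the maps $\pi:V(A)\to V(H)$ that send the root to $x$, take the value $v$, and leave $A-\pi^{-1}(v)$ connected. If $A$ is a single node, then $g_A=0$.

On large enough probes, any finite set of the $h_A$ and the remaining $g_A$ is linearly independent. Indeed, every monomial of a $g_A$ contains a variable at $v$, and no monomial of an $h_A$ does. Within each family apply $(\star)$, taking $v$ for $g_A$ to be a non-root leaf of a spanning tree of $A$.

These polynomials are homogeneous, and only finitely many have any given degree. So each has a dual functional, a finite combination of coefficient extractions that takes the value $1$ on it and $0$ on all the others. We choose the functional for $h_A$ to use only monomials without variables at $v$.

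Now glue several row probes and column probes, with disjoint variables, at $v$. Take $q$ copies of the result glued at $v$, and add $G$ as a separate component with its own variables. Consider the entry of $\Delta_vM$ between the marked nodes of a row probe and a column probe in the first copy. A map $\pi$ from a pattern $F$ receives a factor $q$ for each rootless component of $F-\pi^{-1}(v)$ that is not mapped into $G$.

At $q=0$, a separated pattern thus contributes only when its rootless components map into $G$ and both $A-\pi^{-1}(v)$ and $B-\pi^{-1}(v)$ are connected. The entry becomes
$$\sum_{A,B}e_{AB}(G)\big[(h_A+g_A)(h'_B+g'_B)-h_Ah'_B\big]+\Pi, \tag{7}$$
where primes refer to the column probe. The term $\Pi$ comes from the walks of $P$ that visit $v$ exactly once. It involves only these two probes, and each of its monomials contains variables at $v$ from both.

The matrix of the entries (7) has rank at most $K$. The variables of each probe occur in only one row or column, so applying one functional per probe preserves the vanishing of minors. Use the functionals of the $h_A$ and $g_A$ on the rows, and those of the $h'_B$ and $g'_B$ on the columns. The result is
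$$\begin{pmatrix}0&e''\\e'&*\end{pmatrix},$$
where $e'$ and $e''$ are $e$ without the row, respectively the column, of the one-node pattern. Hence $K\ge2(\operatorname{rank}e-1)$. $\square$

**Theorem 1.** *A local or analytic embedding $M$ has finite update rank if and only if $M=P+E$, where $P$ is rational and $E$ has bounded rank. The decomposition is unique. If $r$ is the least order of $P$ and $p$ is the largest rank of $E$, then $\kappa(P)=r$ and*
$$\max(r,\,2p-2)\le\kappa(M)\le r+2p .$$

*Proof.* Lemma 1 gives sufficiency and the upper bound. Lemmas 3–6 give necessity and the lower bound. Lemmas 1 and 5 give $\kappa(P)=r$. Finally, a difference $X$ of two rational embeddings satisfies $X(qG)=I_q\otimes X(G)$. So it has bounded rank only if it is zero. $\square$

Both lower bounds are attained. The first is an equality whenever $E=0$. For the second, let $z_l$ be the vector of the $l$th powers of the degrees, with $z_0=\mathbf 1$. Then $\sum_{l<p}z_lz_l^\top$ has rank $p$ on graphs with $p$ distinct degrees, and its update rank is at most $2p-2$.

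**Corollary 1.** *On undirected unweighted graphs, a local embedding with $\kappa(M)\le K$ is a fixed polynomial in $W$ of degree at most $K+1$, plus a matrix of rank at most $K/2+1$.*

*Proof.* There is only one letter, so $P$ is a polynomial in $W$. If its degree is $N\ge1$, its Hankel matrix on nonempty words has rank $N-1$. $\square$

The Laplacian has constant row sums and vanishes between nonadjacent nodes. An update-efficient embedding can keep either property only in a degenerate way.

**Corollary 2.** *Let $M$ be local or analytic with $\kappa(M)\le K$.*

1. *If all row sums of $M$ equal a constant $\gamma$, then $M-\gamma I$ has rank at most $K/2+1$.*
2. *If $M_{ij}=0$ for all distinct nonadjacent $i,j$, then $M(G)=\gamma I+\delta[G]$ for some constant $\gamma$ and some function $\delta$.*

*Proof.* For the first claim, (4) gives $P\mathbf 1+qY_q\mathbf 1=\gamma\mathbf 1$. Setting $q=0$ yields $P\mathbf 1=\gamma\mathbf 1$. Give layer $l$ of a layered graph $q_l$ nodes. The row sum of $P$ at a node of layer $0$ is coefficientwise polynomial in $q_0,\dots,q_k$, and its coefficient of $q_1\cdots q_k$ is $f_k$. So $f_k=0$ for $k\ge1$, and $P=\gamma I$.

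For the second claim, $Y_q=0$ for all $q\ge2$, so $E=Y_1=0$. For $k\ge2$ the end layers of $L_q(\xi)$ are nonadjacent. The entry between them vanishes, and so does its coefficient $f_k$ of $q^{k-1}$. $\square$

The framework of [1] also allows columns that are not indexed by nodes. Let $z_1(G),z_2(G),\ldots\in\mathbb R^V$ be vectors compatible with renaming the nodes. Assume that all are analytic, or that all are local, meaning that entry $i$ depends only on a bounded ball at $i$. A *feature embedding* uses the first $m(n)$ of them as columns on $n$-node graphs, where $m$ is nondecreasing. The output of any finite-depth message-passing network with constant initial features is an example.

**Theorem 2.** *If every node deletion changes the surviving rows and columns of a feature embedding by rank at most $K$, then the embedding has rank at most $K+1$, however large $m$ is.*

*Proof.* Fix $n$ and the first $m(n)$ columns. Follow the proof of Lemma 6 with row witnesses or row probes only, and with these features as the columns of $e$. Add isolated nodes so that all the features are present before and after the deletion.

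In the local case this gives $\dim U_1\le K$. In the analytic case $z_k=\sum_Ae_{Ak}\hom_A$, and (7) becomes $\sum_Ae_{Ak}g_A$. This gives $\operatorname{rank}e'\le K$. In both cases $\operatorname{rank}e\le K+1$. $\square$

The powers $0,\dots,K$ of the degree vector attain this bound.

## 6 Classification under edge updates

The Laplacian becomes usable when only edges are updated [1]. We now determine all motif embeddings with this property.

A *star link* is a connected pattern in which every edge meets a root. A *diamond link* is a pattern whose underlying simple graph is $K_4$ without the edge $st$. A *chain* is obtained from a sequence of links by identifying the root $t$ of each link with the root $s$ of the next.

**Lemma 7.** *A pattern that is not separated has no avoidable edge if and only if it is a chain.*

*Proof.* In a chain, every edge either meets a root of its link or is the middle edge of a diamond. In both cases it meets $s$ or $t$, or its ends separate $s$ from $t$.

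Conversely, suppose that no edge is avoidable. If $s=t$, the pattern is a star link. Otherwise, work in the underlying simple graph. Let $B_1,\dots,B_k$ be the blocks on the way from $s$ to $t$, where a block is a bridge or a maximal 2-connected subgraph. Let $s=c_0,c_1,\dots,c_k=t$ be the junctions, with $c_{l-1},c_l\in B_l$.

Suppose an edge $xy$ meets no junction. Then $\{x,y\}$ separates the two junctions $c,c'$ of some 2-connected block $B_l$. So $x,y\in B_l$, and $c,c'$ are nonadjacent. Take two internally disjoint paths from $c$ to $c'$. An edge between interior nodes of one path would be avoidable by using the other. Hence the two paths are $cxc'$ and $cyc'$.

Every edge of $B_l$ that misses $c$ and $c'$ must meet both paths, so it is $xy$. A fifth node of $B_l$ would then be adjacent to both $c$ and $c'$, and this would make $xy$ avoidable. Thus $B_l$ is a diamond link.

The remaining blocks $B_l$ are star links. Each edge outside these blocks meets a junction. Its other end lies outside them and has no second neighbor, since that would be another junction and would create a larger block. These pendant edges form star links with equal roots. $\square$

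**Theorem 3.** *The edge updates of a motif embedding $\sum c(F)\hom_F$ have bounded rank if and only if every $F$ with $c(F)\neq0$ is separated or a chain. Otherwise some edge update on $n$ nodes has rank $\Omega(n)$.*

*Proof.* Lemmas 2 and 7 give necessity and the linear bound. Separated patterns have rank at most one, so their changes have rank at most two.

Let $F$ be a chain, and let $W'$ differ from $W$ on one edge $(u,v)$. Replace $W$ by $W'$ in the edges of $F$ one at a time. This writes the change in $\hom_F$ as $|E(F)|$ terms, or twice as many in the undirected case. In each term one edge $(x,y)$ of $F$ is pinned to $(u,v)$. If $x$ or $y$ is a root, the term occupies one row or column. Otherwise $\{x,y\}$ separates the roots, and the term is a function of $i$ times a function of $j$. So every term has rank at most one. $\square$

**Remark 2.** On undirected unweighted graphs, the diamond counts twice the number of edges inside the common neighborhood of $i$ and $j$. It has no cut node and is not a star link. By linear independence, its matrix is therefore not a polynomial in the matrices of star links, although its edge updates have bounded rank.

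## 7 A case study

We apply the results to some embeddings used in practice. Let $D$ be the degree matrix and $L=D-W$, with nonnegative weights.

The adjacency matrix is rational of order $0$. The co-citation matrix $W^\top W$ and the Katz matrix $(I-\theta W)^{-1}$ have order $1$, and $W^k$ has least order $k-1$. By Remark 1, the algorithm of [1] applies to all of them.

The Laplacian, the heat kernel $e^{-L}$, the matrix $(I+L)^{-1}$ and the random walk matrix $(I+D)^{-1}(I+W)$ have constant row sums. Each is block diagonal on $qG$ and is not a multiple of $I$. So Corollary 2(1) excludes them, together with every local or analytic modification that keeps these properties. Corollary 2(2) excludes $(I+D)^{-1/2}(I+W)(I+D)^{-1/2}$, and every other local reweighting of the edges that depends on more than the edge's own label.

For edge updates, $L$ is a difference of two star links. The triangle motif matrix $W\circ W^2$, an entrywise product, is also a star link. Both have edge updates of bounded rank by Theorem 3, and both have node updates of rank $\Omega(n)$ by Lemma 2.

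## 8 Conclusion

Among local and analytic embeddings, those with node updates of bounded rank are exactly the rational embeddings plus terms of bounded rank. Among motif embeddings, those with edge updates of bounded rank are spanned by separated patterns and by chains of star links and diamonds.

These results concern ranks. They determine the scope of the low-rank update method and do not give time lower bounds for other algorithms. Theorem 1 does not cover embeddings that are neither local nor analytic, such as the pseudoinverse $W^\dagger$ or embeddings that depend on the number of isolated nodes. It would be interesting to classify these as well.

## References

[1] M. H. Chehreghani. On the theory of dynamic graph regression problem. arXiv:1903.10699.

[2] D. S. Bernstein and C. F. Van Loan. Rational matrix functions and rank-1 updates. *SIAM J. Matrix Anal. Appl.* 22, 2000.

[3] B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions II: rational Krylov methods. arXiv:2008.11501.

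[4] J. van den Brand. Unifying matrix data structures: simplifying and speeding up iterative algorithms. arXiv:2010.13888.

[5] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi and D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929.

[6] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications.* Cambridge University Press, 2011.

[7] G. Duchamp and C. Reutenauer. Un critère de rationalité provenant de la géométrie non commutative. *Invent. Math.* 128, 1997.

[8] A. Atzmon and A. Pinkus. Rank restricting functions. *Linear Algebra Appl.* 372:305–323, 2003.

[9] L. Lovász. *Large Networks and Graph Limits.* American Mathematical Society, 2012.

[10] O. Puny, D. Lim, B. T. Kiani, H. Maron and Y. Lipman. Equivariant polynomials for graph neural networks. ICML 2023; arXiv:2302.11556.

[11] R. Curticapean, H. Dell and D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017; arXiv:1705.01595.
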